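\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Random graphs conditioned on a small vertex cover:\\
sharp asymptotics and the backbone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random graph with $N$ vertices and $cN$ edges is exponentially unlikely to have a vertex cover of size $xN$ when $x$ lies below the threshold $x_c(c)$. We count and describe the exceptional graphs for $0<x<\min\{x_c(c),1-3/(2e)\}$. For $c\le e/2$ this range is the whole uncoverable phase.

In this range the probability of being coverable is found up to a factor $1+o(1)$, with an explicit constant. In a random coverable graph the number of spare cover vertices is asymptotically geometric, twice the integrality gap is asymptotically Poisson, and the degrees follow a mixture of two Poisson laws. The backbone of the covers of size $xN$ is not self-averaging, and we give its limit law. For $c\le e/2$ the mean of this law tends to zero as $x$ increases to $x_c(c)$. This agrees with a numerical observation of Hartmann and Weigt.
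\end{abstract}

\section{Introduction}

Let $G_{N,M}$ be a uniformly random graph with $N$ vertices and $M$ edges, and let $P_{cov}$ be the probability that it has a vertex cover of size $X$. If $M/N\to c$ and $X/N\to x$, the limit of $P_{cov}$ jumps from $0$ to $1$ at a threshold $x=x_c(c)$. Hartmann and Weigt \cite{HW} found that
\begin{equation}\label{xc}
x_c(c)=1-\frac{2W(2c)+W(2c)^2}{4c}\qquad(c\le e/2),
\end{equation}
where $W$ is the Lambert function. Below the threshold, their annealed approximation gives an upper bound on $P_{cov}$.

They also measured the \emph{backbone}. Among all sets of $X$ vertices, take those that leave the fewest edges uncovered. The backbone consists of the vertices lying in all of these sets or in none. In their simulations the backbone curves of coverable and of uncoverable graphs cross, and the crossing extrapolates to a point below $x_c$. They attributed the large backbone of the rare coverable graphs to an excess of high degrees.

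We determine how far the annealed bound can be improved by computing $P_{cov}$ asymptotically, and we describe the rare coverable graphs. Throughout, we assume
\begin{equation}\label{range}
M/N\to c>0,\quad X/N\to x,\quad 0<x<\min\{x_c(c),x_*\},\quad x_*=1-\frac3{2e}.
\end{equation}
Since $x_*=x_c(e/2)$, this includes every $x\in(0,x_c(c))$ when $c\le e/2$.

The answers are expressed through two parameters $u>0$ and $z>1$. Put
\[
D=e^u+z-1,\quad g=\frac zD,\quad r=\frac uD,\quad b=1-g-r,
\]
\[
d=\frac ug,\quad v=\frac{u^2}z,\quad \theta=1-\frac1z .
\]
In the range (\ref{range}) the equations
\begin{equation}\label{param}
1-x=g+\frac r2,\qquad c=\frac d2\,(1-\theta g^2)
\end{equation}
have exactly one such solution. It is smooth in $(c,x)$ and has $v<1$ (Appendix \ref{app:range}). With $\omega=(z-1)u/(D+ue^u)$, define
\begin{align*}
\psi(c,x)&=\log D-u-(1-x)\log z+d-2c+c\log(2c/d),\\
\Lambda&=\frac{\operatorname{artanh}\sqrt v-\sqrt v}{2\sqrt z},\\
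\Sigma&=\begin{pmatrix} g(1-g)-r/2-\omega(1-g)^2&-r/2-\omega(1-g)\\ -r/2-\omega(1-g)&d-c-\omega\end{pmatrix}.
\end{align*}
Our main results are the following.

\begin{theorem}\label{t1}
Under (\ref{range}),
\[
P_{cov}=(1+o(1))\,\frac{C}{\sqrt N}\;e^{N\psi(M/N,\,X/N)},
\]
where
\begin{multline*}
C=\frac{(1-v)^{1/4}}{\theta}\sqrt{\frac{cD}{2\pi(D+ue^u)\det\Sigma}}\\
\times\exp\Big\{\Lambda+\frac u2+\frac{\theta u^2}4+c+c^2-\frac d2-\frac{d^2}4\Big\}.
\end{multline*}
\end{theorem}

Let $X_c(G)$ be the minimum size of a vertex cover of $G$, and $X_{LP}(G)$ the value of its linear programming relaxation.

\begin{theorem}\label{t2}
Assume (\ref{range}), and let $G$ be $G_{N,M}$ conditioned on $X_c(G)\le X$. The slack $J=X-X_c(G)$ and the gap $2(X_c(G)-X_{LP}(G))$ converge jointly in law to independent variables. The first equals $j$ with probability $\theta z^{-j}$, $j\ge0$. The second is Poisson with mean $\Lambda$. The empirical degree distribution converges in probability to
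\[
\theta g\,\mathrm{Po}(d-u)+(1-\theta g)\,\mathrm{Po}(d).
\]
\end{theorem}

\begin{theorem}\label{t3}
In the setting of Theorem \ref{t2}, let $B$ be the size of the backbone of the covers of size $X$. Then $B/N-B_J\to0$ in probability, where
\[
B_0=1-r,\qquad B_j=\frac1D\sum_{m\ge j+2}\frac{u^m}{m!}\quad(j\ge1).
\]
In particular $\EE B/N\to\bar B(c,x)=1-(ze^{u/z}-z+1)/D$.
\end{theorem}

For example, $x_c(1)\approx0.392$, and at $c=1$, $x\approx0.370$ one has $z=2$. The backbone fraction is then close to $0.72,\,0.08,\,0.02,\dots$ with probabilities $\frac12,\frac14,\frac18,\dots$.

The exponent $\psi$ is the one predicted by the non-rigorous replica and cavity calculations of Montanari and Zecchina \cite{MZ} and Rivoire \cite{Ri}. Our contribution lies below the exponential scale, in the prefactor and in the law of the conditioned graph. The backbone cannot be read off from the exponent, since it changes by order $N$ when $X_c(G)$ changes by one.

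Section \ref{sec:model} splits every graph canonically into three classes and reviews earlier work. Section \ref{sec:planted} studies graphs in which the classes are planted. Section \ref{sec:sm} shows that the classes of a coverable graph have sizes close to $gN$, $bN$ and $rN$. Theorems \ref{t1} and \ref{t2} are proved in Section \ref{sec:count}, and Theorem \ref{t3} in Section \ref{sec:backbone}. Two calculations are left to the appendices.

\section{The model}\label{sec:model}

\subsection{Vertex covers and the canonical colouring}

Vertex covers are the complements of independent sets. So $G$ is coverable exactly when its independence number satisfies $\alpha(G)\ge K:=N-X$. We write $\partial I$ for the set of neighbours of $I$.

A \emph{frame} of a graph is a spanning subgraph whose components are single edges and odd cycles. By a theorem of Tutte \cite{Tu}, a frame exists if and only if $|\partial I|\ge|I|$ for all independent sets $I$. The next lemma is a form of the Nemhauser--Trotter decomposition \cite{NT}.

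\begin{lemma}\label{canon}
Every graph has a unique partition into green, brown and red vertices such that
\begin{enumerate}
\item[(i)] all neighbours of green vertices are brown;
\item[(ii)] every nonempty set $T$ of brown vertices has more than $|T|$ green neighbours;
\item[(iii)] the graph induced on the red vertices has a frame.
\end{enumerate}
Let $N_g,N_b,N_r$ be the class sizes. The green set maximizes $|I|-|\partial I|$ over independent sets, and $N-X_{LP}=N_g+N_r/2$. The maximum independent sets are the unions of the green set with a maximum independent set of the red graph.
\end{lemma}

\begin{proof}
Colour a smallest maximizer of $|I|-|\partial I|$ green and its neighbours brown. If $T$ violated (ii), removing its green neighbours would give a smaller maximizer. If Tutte's condition failed in the red graph, adding the offending set would increase $|I|-|\partial I|$.

Now take any partition with (i)--(iii), and any $y\in[0,1]^V$ with $y_i+y_{i'}\le1$ on edges. By (iii) the red vertices carry total weight at most $N_r/2$. For any green $i$, Hall's theorem matches the brown vertices into the green vertices other than $i$. So the green and brown vertices carry at most $N_g-1+y_i$. Hence the assignment $(1,0,\frac12)$ to the three classes is optimal, and the green vertices are exactly those with $y_i=1$ in every optimum. This proves uniqueness. Applying the bound $N_g-1+y_i$ to indicators of independent sets gives the last claim.
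\end{proof}

\subsection{Random graphs}

From now on $(c,x)$ stands for $(M/N,X/N)$. The parameters then depend on $N$ and converge, and $K=(g+r/2)N$ exactly. Put
\[
\beta(s)=\frac{e^{us}-1-us}z,\qquad h(s)=s+(1-s)\log(1-s)=\sum_{m\ge2}\frac{s^m}{m(m-1)} .
\]
Appendix \ref{app:range} shows that
\begin{equation}\label{adm}
\sup_{0<s\le1}\beta(s)/h(s)<1 .
\end{equation}
Letting $s\to0$ gives $v<1$.

Let $\PP$ be the law of the graph with independent edges of probability $p=t/(1+t)$, where $t=d/N$. Given $|E|=M$, this graph is $G_{N,M}$. By Stirling's formula,
\begin{equation}\label{edges}
\PP(|E|=M)\sim\frac{e^{d/2+d^2/4-c-c^2}}{\sqrt{2\pi cN}}\;e^{-N(d/2-c+c\log(2c/d))}.
\end{equation}
We also set
\[
\varphi=\log D-u+\theta dg^2/2,\qquad \Phi=\varphi-(1-x)\log z,
\]
so that $\psi=\Phi+d/2-c+c\log(2c/d)$. An event holds \emph{whp} if its probability tends to one.

\subsection{Earlier rigorous results}

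The threshold $x_c(c)$ exists for all $c$ \cite{BGT}. Formula (\ref{xc}) follows from leaf removal \cite{KS,BG}, which for $c<e/2$ typically leaves only isolated vertices and disjoint cycles \cite{AFP}. The annealed bound goes back to Gazmuri \cite{Ga}. Tail bounds for $\alpha$ at large degree appear in \cite{CE}, and Kolesnik \cite{Ko} found the large deviation rate of the greedy independent set. We know of no earlier asymptotic formula for $P_{cov}$ at fixed $0<x<x_c(c)$.

Several of our tools are borrowed. For trees, the three colours are studied in \cite{CB}. The markings of Section \ref{sec:planted} are close to the frozen configurations of Ding, Sly and Sun \cite{DSS}. Cs\'oka and Harangi \cite{CH} use these to find the local structure of nearly maximum independent sets in typical regular graphs of degree at least $20$, and $v$ is the analogue of their stability parameter. The interpolation in Section \ref{sec:sm} is of the kind used in \cite{FL,BGT,LO}.

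\section{The planted ensemble}\label{sec:planted}

A \emph{marking} of a graph is a partition satisfying (i), in which every brown vertex has at least two green neighbours, together with a frame of the red graph. The two ends of a single edge of the frame are \emph{partners}. A marking is \emph{plain} if its frame has no odd cycles.

For even $N_r$, the expected number under $\PP$ of plain markings with given class sizes is
\begin{equation}\label{Z}
Z=\frac{N!\,(t/2)^{N_r/2}\,\big[(1+t)^{N_g}-1-tN_g\big]^{N_b}}{N_g!\,N_b!\,\Gamma(N_r/2+1)}\,(1+t)^{\binom{N-N_g}2-\frac{N_r}2-\binom N2}.
\end{equation}
We define $Z$ by the same formula for odd $N_r$. General markings are counted by summing over ordered lists of odd cycle lengths $\ell_1,\dots,\ell_k\ge3$, with total $L\le N_r$ and $L\equiv N_r\pmod 2$. Such a list contributes $Z$ times
\begin{equation}\label{cyc}
\frac1{k!\prod_i2\ell_i}\cdot\frac{(2p)^{L/2}\,\Gamma(N_r/2+1)}{\Gamma((N_r-L)/2+1)} .
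\end{equation}
The second factor is at most $(p(N_r+2))^{L/2}$. For fixed $L$ it tends to $v^{L/2}$ when $N_r/N\to r$, because $dr=v$.

Let $Q$ be $\PP$ conditioned on one fixed partition and frame forming a marking. Under $Q$ the brown vertices choose their green neighbourhoods independently. Pairs of non-green vertices that are not frame edges are joined independently with probability $p$.

If the class sizes are $(g,b,r)N+o(N)$, the local limit of $Q$ is a multitype Galton--Watson tree with the following degrees. A green vertex has $\mathrm{Po}(d-u)$ brown neighbours. A brown vertex has $m\ge2$ green neighbours with probability $u^m/(m!\,Db)$. A red vertex has its partner. In addition, every non-green vertex has $\mathrm{Po}(db)$ brown and $\mathrm{Po}(v)$ red neighbours.

For a red vertex $i$ with a partner, let $A(i)$ be the smallest set that contains $i$ and contains the partners of all red neighbours of its members. Call $i$ \emph{free} if $A(i)$ is independent and has no neighbour on an odd cycle of the frame. In the limit tree $A(i)$ is the progeny of a branching process of mean $v<1$. So it is finite, and $i$ is free. We use the following observation several times.

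\medskip\noindent\emph{Exchange.} Let $i$ be free, and let $I$ be an independent set containing no non-red neighbour of $A(i)$. Then $(I\setminus\partial A(i))\cup A(i)$ is independent and at least as large as $I$. Indeed, $I$ changes only on pairs of partners that meet $A(i)$, and the new set has one vertex in each such pair.
\medskip

For a set $S$ of green vertices, let $\nu(S)$ be the number of brown vertices whose green neighbours all lie in $S$. Condition (ii) says that $\nu(S)<|S|$ for all $S\neq\emptyset$. Below, \emph{exponentially likely} means failing with probability at most $e^{-\kappa N}$ for large $N$, with $\kappa>0$ independent of the $o(N)$ terms.

\begin{lemma}\label{planted}
Let the class sizes be $(g,b,r)N+o(N)$, with sum possibly less than $N$. Let the frame have $k$ odd cycles, with $k$ and the lengths fixed. Under $Q$:
\begin{enumerate}
\item[(a)] For each $\delta>0$ there is $\eta\in(0,\delta)$ for which the following is exponentially likely: $\nu(S)-|S|\le\eta N$ for all $S$, and $\nu(S)-|S|\le-2\eta N$ whenever $|S|\ge\delta N$.
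\item[(b)] For each $\delta>0$ and each radius, it is exponentially likely that the empirical law of marked neighbourhoods is within $\delta$ of that of the limit tree.
\item[(c)] Condition (ii) holds with probability $(1-v)^{1/2}e^{v/2}+o(1)$.
\item[(d)] Whp the red graph has independence number $(N_r-k)/2$ and has $2^Y$ frames, where $Y$ is asymptotically Poisson with mean $\sum_{m\ge2}v^m/(2m)$.
\end{enumerate}
The indicator of (ii), the variable $Y$, and the standardized numbers of green--brown and of red--red edges are asymptotically independent.
\end{lemma}

\begin{proof}
(a) Put $n=N_g$. For a series $a(s)=\sum_{m\ge2}a_ms^m$ with $a_m\ge0$ and $a(1)<\infty$, let $\mathcal H(a)$ be the hypergraph on $n$ vertices with $\mathrm{Po}(a_mn)$ edges of size $m$. Each edge consists of independent uniform vertices. The green neighbourhoods of the brown vertices can be coupled with $\mathcal H(\beta)$ so that whp they differ in $o(N)$ edges.

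Let $\Delta=\max_S(\nu(S)-|S|)$, where $\nu(S)$ counts the edges inside $S$. As $\nu$ is supermodular, the union of all maximizers is a maximizer. Let it have $sn$ vertices. A new edge raises $\Delta$ by one if it lies in this set, and otherwise leaves $\Delta$ unchanged. Along the segment from $a$ to $\tilde a$, the derivative of $\EE\Delta$ is therefore $n\EE[\tilde a(s)-a(s)]$. So $\EE\Delta$ is monotone for the pointwise order on $[0,1]$.

Let $h_L$ be $h$ truncated at degree $L$. Since $h-h_L\le s^2/L$ and $h\ge s^2/2$, (\ref{adm}) gives $\beta+s^2/L\le h_L$ for a large constant $L$. In $\mathcal H(h_L)$, repeatedly delete all edges containing a vertex of degree one. This does not change $\Delta$. By local convergence, the expected number of edges left after $m$ rounds is $nh_L(s_m)+o(n)$, where $s_0=1$ and $s_{m+1}=1-e^{-h_L'(s_m)}$. As $h_L'(s)<-\log(1-s)$ for $s>0$, we have $s_m\to0$. Hence $\EE\Delta=o(N)$ for $h_L$, and so also for $\beta+s^2/L$ and for $\beta$.

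Passing from $\beta$ to $\beta+s^2/L$ whp adds at least $(\delta^2/L-o(1))N$ edges inside any given set of size at least $\delta N$. So whp all such sets have $\nu(S)-|S|\le-\delta^2N/(2L)$ in $\mathcal H(\beta)$. Both maxima in (a) change by at most one when one brown vertex is resampled. Azuma's inequality now gives (a).

(b) The empirical law of the green degrees of brown vertices and the numbers of edges of each kind are exponentially concentrated. Condition on them. The number of vertices with a given finite neighbourhood changes by $O(1)$ when one edge is moved, so Azuma's inequality applies.

(c) A minimal nonempty $S$ with $\nu(S)\ge|S|=m$ contains $m$ edges that cover each of its vertices at least twice. Let their sizes sum to $2m+l$. There are at most $\binom{2m+l}l(2m)!\,2^{-m}m^l$ ways to fill the $2m+l$ places from $S$ in this manner. Also $\beta(s)\le(v/2)s^2e^{us}$ coefficientwise. With $u$ and $v$ changed by $o(1)$, the expected number of these configurations is thus at most
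\[
\frac{n^{-l}}{m!^2}\Big(\frac v2\Big)^m\frac{(um)^l}{l!}\binom{2m+l}l\frac{(2m)!}{2^m}m^l
\le v^m\binom{2m+l}l\frac{(um^2/n)^l}{l!}.
\]
Since $\binom{2m+l}l\le\epsilon^{-l}(1+\epsilon)^{2m+l}$, the sum over $l\ge1$ is at most
\[
v^m(1+\epsilon)^{2m}\big(e^{(1+1/\epsilon)um^2/n}-1\big).
\]
Choose $\epsilon$ and then $\delta$ small. The sum over $m\le\delta N$ tends to zero by dominated convergence, and larger $m$ are excluded by (a).

So, up to probability $o(1)$, condition (ii) fails exactly when the edges of size two contain a cycle. They form a random multigraph with $(v/2+o(1))n$ edges. As in \cite{ER}, its number of cycles is asymptotically Poisson with mean $\sum_{m\ge2}v^m/(2m)$. This gives (c).

(d) Choosing one vertex from each pair of partners, with no two chosen vertices adjacent, is a random 2-SAT problem of clause density $v<1$. It is satisfiable whp \cite{CR,Go}. Explore the sets $A(i)$, where $i$ runs over the partners of the red neighbours of the odd cycles. These are boundedly many subcritical explorations in probability. Whp they meet no pair twice and do not return to an odd cycle, and no extra edge joins two cycle vertices. Exchanges then give a solution with no neighbour on the odd cycles. Adding $(\ell_i-1)/2$ vertices of each cycle gives an independent set of size $(N_r-k)/2$. The frame shows that this is optimal.

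Let $Y$ count the cycles that alternate between partner edges and non-frame edges. The expected number through $m\ge2$ pairs is at most $(pN_r)^m/(2m)$ and tends to $v^m/(2m)$. By the method of moments $Y$ has the stated limit. Whp these cycles are disjoint, since two intersecting ones of bounded length occur with probability $O(1/N)$.

To count frames, orient their cycles and view them as permutations, with $\pi_0$ the planted one. For any frame $\pi$, the nontrivial cycles of $\pi_0^{-1}\pi$ are directed cycles of the digraph with arcs $i\to\pi_0^{-1}(i')$, where $i'\ne\pi_0(i)$ is a red neighbour of $i$. By the exploration above, a directed cycle meeting a planted odd cycle merely reverses it. On the pairs, the digraph is the implication graph of a satisfiable formula, so no directed cycle contains two partners. Hence the remaining directed cycles come from alternating cycles, two from each. Using just one of the two gives $\pi$ an even cycle of length at least four, which is not allowed. Using both switches the partners along the alternating cycle. So there are $2^Y$ frames.

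Finally, the green--brown and red--red edges are independent. Both Poisson limits remain valid given the green degrees of all brown vertices and the number of red--red edges, provided the relevant counts are within $o(N)$ of their means. This proves the last assertion.
\end{proof}

The coefficients of $h$ are those of Luby's soliton distribution \cite{Lu}. The bound $\Delta=o(N)$ can also be derived from the matching formula of \cite{BLS}.

\section{Statistical mechanics approach}\label{sec:sm}

\subsection{General strategy}

We need to show that coverable graphs with other class sizes are negligible. A first moment over all markings does not suffice, because one graph can have exponentially many markings. Instead we weight each graph by $z^{\alpha}$ and bound the total weight by interpolation. We then show that any family of graphs which nearly attains the bound contains a graph with an approximate marking of the right sizes.

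An \emph{$\epsilon$-marking} of $G$ consists of a set $U$ of at most $\epsilon N$ vertices, meeting at most $\epsilon N$ edges, and a plain marking of $G-U$ with class sizes within $\epsilon N$ of $(g,b,r)N$.

\begin{lemma}\label{stab}
For every $\epsilon>0$ there is $\kappa>0$ such that, for large $N$,
\[
\PP(\alpha\ge K,\ G\text{ has no $\epsilon$-marking})\le e^{N(\Phi-\kappa)}.
\]
\end{lemma}

Suppose the lemma fails. Then along a subsequence the set $\mathcal A$ of these graphs has $\PP(\mathcal A)\ge e^{N\Phi-o(N)}$. The next two subsections derive a contradiction.

\subsection{Interpolation}

For $0\le\tau\le1$, let $\PP_\tau$ be the law of the following multigraph $H$. It has $\mathrm{Po}(\tau dN/2)$ edges with independent uniform ends, and a further $\mathrm{Po}((1-\tau)u)$ loops at each vertex. A vertex with a loop belongs to no independent set. On simple graphs, $\PP_1$ and $\PP$ agree up to a bounded factor. Hence
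\[
\EE_1[z^\alpha;\mathcal A]\ge e^{N(\varphi-\delta^2)}
\]
for some $\delta=\delta_N\to0$ with $\delta\ge N^{-1/2}$.

Let $\operatorname{dist}(H,\mathcal A)$ count edge insertions and deletions, and put
\[
f(H)=z^{\alpha(H)}e^{-\delta\operatorname{dist}(H,\mathcal A)}.
\]
Let $\mu_\tau$ be the probability measure proportional to $f\,\PP_\tau$. Write $F(H)$ for the intersection of all maximum independent sets, and $\rho=|F(H)|/N$.

A new edge or loop lowers $\alpha$, by one, exactly when its ends lie in $F(H)$. Since $u=dg$,
\begin{equation}\label{sumrule}
\begin{aligned}
\frac1N\frac{\partial}{\partial\tau}\log\EE_\tau f
&=\mu_\tau\Big[-\frac{\theta d}2\rho^2+\theta u\rho\Big]+O(\delta)\\
&=\frac{\theta d}2\Big(g^2-\mu_\tau[(\rho-g)^2]\Big)+O(\delta).
\end{aligned}
\end{equation}
With $z^\alpha$ in place of $f$ there is no error term. As $\EE_0z^\alpha=(De^{-u})^N$, this gives
\[
\EE_\tau z^\alpha\le e^{N\varphi_\tau},\qquad\varphi_\tau=\log D-u+\tau\theta dg^2/2 .
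\]
So $\Xi(\tau)=\varphi_\tau-N^{-1}\log\EE_\tau f$ is nonnegative, and $\Xi(1)\le\delta^2$.

Integrate (\ref{sumrule}) over $[1-\delta,1]$ and its subintervals. We find that $\Xi=O(\delta^2)$ on this interval, and that some $\tau$ in it has $\mu_\tau[(\rho-g)^2]=O(\delta)$. Fix this $\tau$ and write $\mu=\mu_\tau$. Then
\[
\mu\big(\operatorname{dist}(H,\mathcal A)\ge\sqrt\delta N\big)\le e^{N(\Xi(\tau)-\delta^{3/2})}\to0 .
\]
Thus, whp under $\mu$,
\begin{equation}\label{conc}
|F(H)|=gN+o(N),\qquad\operatorname{dist}(H,\mathcal A)=o(N).
\end{equation}

\subsection{The cavity step}

Adding an edge or loop multiplies $f$ by a factor in $[1/(2z),2]$. Let $\ell$ be the number of loops and $\lambda=\EE_\tau\ell\ge d/4$. The Mecke formula for Poisson processes gives $\mu[\ell]\le2\lambda$ and $\mu[\ell(\ell-1)]\le4\lambda^2$. It also shows that adding a loop at a uniform vertex of $H\sim\mu$ gives a law with density at most $2z\ell/\lambda$ with respect to $\mu$. This density is bounded in $L^2$. So events that hold whp still do so after any fixed number of random loops is added.

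For independent sets, adding a loop is the same as deleting the vertex. Let $i,i_1,\dots,i_m$ be independent uniform vertices, with $m$ fixed. By (\ref{conc}), whp $|F(H-S)|=gN+o(N)$ for every subset $S$ of them.

The sets $F$ before and after one deletion are nested. If $i\in F(H)$, removing $i$ from a maximum independent set of $H$ gives one of $H-i$, so $F(H-i)\subseteq F(H)$. Otherwise every maximum independent set of $H-i$ is one of $H$, so $F(H-i)\supseteq F(H)$. All the sets $F(H-S)$ therefore agree up to $o(N)$ vertices. Deleting vertices one at a time, we get whp
\begin{equation}\label{add}
\alpha(H-i-S)=\alpha(H-i)-|S\cap F(H-i)|
\end{equation}
for all $S\subseteq\{i_1,\dots,i_m\}$.

Call a vertex $i$ \emph{regular} if it has no loop or multiple edge and (\ref{add}) holds for all $S\subseteq\partial i$. Put $C_i=\partial i\cap F(H-i)$. Given $H-i$, the edges at $i$ have their Poisson law reweighted by $z^{\alpha(H)-\alpha(H-i)}e^{O(\delta\deg i)}$, and the first factor lies in $[1,z]$. Hence a uniform vertex is whp regular, and its degree has bounded second moment.

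For regular $i$ and $i'\in\partial i$, split the independent sets according to whether they contain $i$. This gives
\begin{align*}
\alpha(H)&=\alpha(H-i)+\max\{0,\,1-|C_i|\},\\
\alpha(H-i')&=\alpha(H-i)+\max\{-\mathbf 1_{i'\in C_i},\,1-|C_i|\}.
\end{align*}
By the first identity, the limit law of $|C_i|$ is $\mathrm{Po}(u)$ with the weight of $0$ multiplied by $z$. In particular $|C_i|=1$ with probability $r+o(1)$.

Colour $F(H)$ green. For regular $i$ the two identities leave three cases.
\begin{itemize}
\item If $C_i=\emptyset$, then $i$ is green.
\item If $|C_i|\ge2$, then $i$ is not green, and $C_i$ is its set of green neighbours. Colour $i$ brown.
\item If $C_i=\{i'\}$, then neither $i$ nor any neighbour of $i$ is green. Colour $i$ red. Here $\alpha(H-i'-i)=\alpha(H-i')-1$, so $i\in C_{i'}$. If $i'$ is regular, the previous case forces $C_{i'}=\{i\}$. We then make $i$ and $i'$ partners.
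\end{itemize}

The number $N_r$ of red vertices has mean $rN+o(N)$. A maximum independent set contains no brown vertex, so whp $\alpha(H)\le gN+N_r/2+o(N)$. By (\ref{conc}), whp $\alpha(H)\ge K-o(N)$. Thus whp $N_r\ge rN-o(N)$. Together with the value of the mean, this gives $N_r=rN+o(N)$ whp.

Choose $H$ with all these properties and with $\sum_i\deg(i)^2=O(N)$. Then any $o(N)$ vertices meet only $o(N)$ edges. Choose $G\in\mathcal A$ at distance $o(N)$ from $H$. Delete the irregular vertices and the ends of the edges on which $G$ and $H$ differ. Next delete all their non-green neighbours, and then all red vertices that have lost their partner. The deleted set has $o(N)$ vertices and meets $o(N)$ edges of $G$. What remains carries a plain marking with class sizes $(g,b,r)N+o(N)$. This contradicts $G\in\mathcal A$ and proves Lemma \ref{stab}. \qed

\subsection{The sizes of the canonical classes}

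\begin{lemma}\label{local}
For every $\epsilon_0>0$ there is $\kappa>0$ such that, for large $N$, the following event has $\PP$-probability at most $e^{N(\Phi-\kappa)}$: $\alpha\ge K$, and the canonical class sizes are not all within $\epsilon_0N$ of $(g,b,r)N$.
\end{lemma}

\begin{proof}
Suppose the event has probability at least $e^{N\Phi-o(N)}$ along a subsequence. By (\ref{Z}) and Appendix \ref{app:gauss}, the expected number of $\epsilon$-markings is at most $e^{N(\Phi+\epsilon')}$, where $\epsilon'\to0$ with $\epsilon$. Fix finitely many of the requirements in Lemma \ref{planted}(a),(b). For small $\epsilon$, the probability of having an $\epsilon$-marking that violates one of them is exponentially smaller than $e^{N\Phi}$.

Combine this with Lemma \ref{stab} and diagonalize. We obtain a sequence of graphs in the event, with $o(1)$-markings that eventually satisfy each requirement in (a) and (b). We show that these markings agree with the canonical colouring up to $o(N)$ vertices, which is a contradiction. Unqualified colours refer to the marking.

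Let $I$ be the canonical green set. Let $S$ be the set of green vertices outside $I$, and $T$ the set of brown vertices in $I$. By Lemma \ref{canon}, $|I|-|\partial I|\ge N_g-N_b-|U|$. On the other hand, $\partial I$ contains $N_b-\nu(S)$ brown vertices, the partners of all red vertices of $I$, and the green neighbours of $T$. By (a) the last set has at least $|T|-o(N)$ elements. So
\[
|I|-|\partial I|\le N_g-N_b+\nu(S)-|S|+o(N).
\]
Thus $\nu(S)-|S|\ge-o(N)$, and (a) gives $|S|=o(N)$ and $\nu(S)=o(N)$. All but $o(N)$ green and brown vertices therefore have the same canonical colour.

By (b), all but $o(N)$ red vertices $i$ are free, with $A(i)$ adjacent neither to $U$ nor to one of the $\nu(S)$ exceptional brown vertices. The non-red neighbours of $A(i)$ are then canonically brown, so they lie in no maximum independent set. By an exchange, $i$ lies in some maximum independent set. If this holds for both $i$ and its partner, then both are canonically red.
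\end{proof}

\section{The probability of being coverable}\label{sec:count}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
By Lemma \ref{canon}, each graph is counted exactly once if we sum over its markings that satisfy (ii) and divide by the number of frames of the red graph. By Lemma \ref{local} we may restrict the class sizes to a box of radius $\epsilon_0N$ around $(g,b,r)N$, with $\epsilon_0$ a small constant.

Group the markings by their list $\ell_1,\dots,\ell_k$ of odd cycle lengths and by the integer $j$ defined by
\begin{equation}\label{line}
N_g+\frac{N_r-k}2=K+j .
\end{equation}
This equation enforces the parity condition in (\ref{cyc}). Under (ii) we have $\alpha\le K+j$, so only $j\ge0$ contributes.

Appendix \ref{app:gauss} gives two estimates for sums over the class sizes that lie in the box and satisfy (\ref{line}). The first is that
\begin{equation}\label{dom}
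\sum Z=O\big(z^{-j-k/2}e^{N\Phi}N^{-1/2}\big)
\end{equation}
uniformly in $j$ and $k$, with Gaussian tails on the scale $\sqrt N$. The second is that, for fixed $j$ and a fixed list,
\begin{equation}\label{gauss}
\sum Z\,Q(|E|=M)\sim\frac{A_0\,z^{-j-k/2}e^{N\Phi}}{2\pi N\sqrt{\det\Sigma}},\quad
A_0=\frac{\sqrt D\;e^{u^2/4+u/2-v}}{\sqrt{(1-v)(D+ue^u)}} .
\end{equation}

Call an edge \emph{idle} if it joins a brown vertex to a non-green vertex. Idle edges affect neither (ii) nor the red graph, so under (ii) they do not affect $\alpha$. Under $Q$ their number is binomial with variance of order $N$, and it is independent of the other edges. Given the other edges, the probability that $|E|=M$ is therefore $O(N^{-1/2})$. By the local limit theorem it equals, up to $o(N^{-1/2})$, a Gaussian function of their number.

This has two consequences. First, by (\ref{cyc}) and (\ref{dom}), the contributions of all $j$ and all lists are dominated by $e^{N\Phi}/N$ times a summable series. Here we use $z>1$ and the fact that $p(N_r+2)$ stays below a constant less than one in the box. So we may treat $j$ and the list as fixed.

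Second, we may apply Lemma \ref{planted} inside (\ref{gauss}). Up to a negligible part, the graphs counted have $\alpha=K+j$. They thus have slack $j$ and, by Lemma \ref{canon}, gap $k$. By the asymptotic independence, imposing (ii) and dividing by $2^Y$ multiplies (\ref{gauss}) by
\[
(1-v)^{1/2}e^{v/2}\cdot\exp\Big(-\sum_{m\ge2}\frac{v^m}{4m}\Big)=(1-v)^{3/4}e^{3v/4}.
\]
Finally, $z^{-1/2}\sum_{\ell\ge3\text{ odd}}v^{\ell/2}/(2\ell)=\Lambda$. Summing over the lists with $k$ entries gives
\[
\PP(|E|=M,\ \text{slack }j,\ \text{gap }k)\sim z^{-j}\,\frac{\Lambda^k}{k!}\cdot\frac{A_0(1-v)^{3/4}e^{3v/4}\,e^{N\Phi}}{2\pi N\sqrt{\det\Sigma}} .
\]
Sum over $j,k\ge0$ and divide by (\ref{edges}). This yields Theorem \ref{t1} and the joint law in Theorem \ref{t2}.

The same domination gives a \emph{transfer principle}. Any property of the green--brown and red--red edges that holds whp in the setting of Lemma \ref{planted} also holds whp for the conditioned graph, with its canonical colouring and a uniform frame. Given these edges, the idle edges form a uniform set of prescribed size, and this size is within $o(N)$ of its mean under $Q$.

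Hence the conditioned graph converges locally, in probability, to the tree of Section \ref{sec:planted}. The degree of its root is $m+\mathrm{Po}(d-u)$, where $m=0$ has probability $z/D$ and each $m\ge1$ has probability $u^m/(m!\,D)$. Since $(z-1)/D=\theta g$, this is the stated mixture.
\end{proof}

As a check, the calculation gives the factor $A_0(1-v)^{3/4}e^{3v/4+\Lambda}$ in front of the Gaussian density. At $z=1$ there is no reweighting, and this factor is identically $1$.

\section{The backbone of coverable graphs}\label{sec:backbone}

\begin{proof}[Proof of Theorem \ref{t3}]
We use the canonical colouring and condition on $J=j$, an event whose probability has a positive limit. By Lemma \ref{canon}, green vertices lie in every maximum independent set and brown vertices in none. Whp all but $o(N)$ red vertices are free and have a free partner. By exchanges, these lie in some maximum independent sets but not in all. This settles $j=0$.

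Let $j\ge1$. The covers of size $X$ correspond to the independent sets of size $\alpha-j$. No vertex lies in all of these sets. A vertex lies in none of them exactly when the largest independent set containing it has fewer than $\alpha-j$ vertices. So no green vertex and only $o(N)$ red vertices belong to the backbone.

Let $i$ be a uniform brown vertex, and let $m$ be its number of green neighbours. We claim that whp the largest independent set containing $i$ has size $\alpha-m+1$.

For the lower bound, note that the red neighbours of $i$ are uniformly placed and bounded in number in probability. Whp their partners are free, and the corresponding sets $A(\cdot)$ meet disjoint sets of pairs. Exchanges then give a maximum independent set of the red graph that avoids $\partial i$. Add to it the vertex $i$ and all green vertices outside $\partial i$.

For the upper bound, work first under $Q$. Take the hypergraph of the green neighbourhoods of the other brown vertices. Add the green neighbours of $i$ one at a time, as edges of size one. Such an edge raises $\Delta$ only if it falls into the largest maximizer. By Lemma \ref{planted}(a) that set has $o(N)$ vertices, so whp $\Delta$ does not change. The transfer principle carries this over to the conditioned graph, where $\Delta=0$ by (ii). By Hall's theorem, the other brown vertices can then be matched into the green vertices outside $\partial i$. So an independent set containing $i$ has at most $N_g-m+1$ green and brown vertices. This proves the claim.

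Thus whp $i$ is in the backbone exactly when $m\ge j+2$, which gives $B_j$. Finally,
\[
\sum_{j\ge0}\theta z^{-j}B_j=\theta g+\frac1D\sum_{m\ge2}\frac{u^m}{m!}\,(1-z^{1-m})=\bar B(c,x).\qedhere
\]
\end{proof}

We can now compare the two curves measured in \cite{HW}.

\begin{corollary}
Let $0<c\le e/2$. Then $\bar B(c,x)\to0$ as $x\uparrow x_c(c)$. For every $x$ in some interval $(x_c-\epsilon,x_c)$ and all large $N$, coverable graphs have a smaller mean backbone than uncoverable graphs.
\end{corollary}

\begin{proof}
By Appendix \ref{app:range}, $z\to1$ and $u\to W(2c)$ as $x\uparrow x_c$. Hence $\bar B\to0$.

Now let $x_c/2\le x<x_c$, and fix an integer $L>\max\{2,4c/x_c\}$. In an uncoverable graph, consider a component that is a star with $L$ leaves. Suppose an optimal set of $X$ vertices omits its centre. We can then improve the set.
\begin{itemize}
\item If no leaf is chosen, replace a chosen vertex of degree at most $2M/X<L$ by the centre.
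\item If some but not all leaves are chosen, replace one of them by the centre.
\item If all leaves are chosen, replace one by the centre and another by an end of an uncovered edge.
\end{itemize}
So all such centres lie in the backbone. Whp $G_{N,M}$ is uncoverable and has at least $\kappa N$ such stars, where $\kappa>0$ depends only on $c$.
\end{proof}

\section{Conclusions and outlook}

In the range (\ref{range}), which for $c\le e/2$ is the whole uncoverable phase, we have found $P_{cov}$ up to a factor $1+o(1)$ and described the graphs it counts. Their degree law has a heavier tail than $\mathrm{Po}(2c)$, because $d>2c$. This confirms the suggestion of \cite{HW}.

The mean backbone of these graphs is also governed by the slack, whose limit law has mean $1/(z-1)$. For $c\le e/2$ this mean diverges as $x\uparrow x_c$, and the spare cover vertices unfreeze almost the whole graph. In the limit the two backbone curves therefore do not cross in some interval just below $x_c$, in agreement with the extrapolation in \cite{HW}.

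We make no claim for $x_*\le x<x_c(c)$, a range that occurs only when $c>e/2$. For every $x\in(x_*,1)$ there are values of $c$ at which (\ref{param}) has a solution with $z>1$ and $v>1$, and there $C$ and $\Lambda$ are undefined. It would be interesting to find the exact boundary of validity of Theorem \ref{t1}, and the behaviour of the prefactor at the point $(c,x)=(e/2,x_*)$.

\appendix

\section{The range of the parameters}\label{app:range}

Fix $0<x\le x_*$. The first equation in (\ref{param}) reads
\[
z=z_x(u)=\frac{(1-x)(e^u-1)-u/2}x .
\]
As $x<1/2$, this function increases from $0$ to $\infty$. It equals $1$ at the point $u_0$ given by $x=1-(1+u_0/2)e^{-u_0}$, and $x\le x_*$ means $u_0\le1$.

We first prove (\ref{adm}) for all $u>u_0$. If $u\le1$, comparing coefficients gives $\beta\le vh$, and $v<1$. For $u>1$ we use three inequalities on $[0,1]$:
\begin{align*}
h(s)-(e^s-1-s)&\ge0,\\
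\tfrac{20}9h(s)-s(e^s-1)&\ge\tfrac1{54}s^2(1-s)(6-s)\ge0,\\
\tfrac{10}3h(s)-s^2e^s&\ge\tfrac29s^2(1-s)(3+s)\ge0 .
\end{align*}
In the first, all Taylor coefficients are nonnegative. In the other two we kept the terms up to degree four, and all later coefficients are nonnegative.

Define $\zeta$ by $\zeta(1)=1$, $\zeta'(1)=20/9$ and $\zeta''(u)=\frac{10}3e^{u-1}$. Compare values and first derivatives at $u=1$, and second derivatives for $u\ge1$. This gives
\[
e^{us}-1-us\le\zeta(u)h(s)\qquad(u\ge1).
\]
On the other hand,
\[
z\ge z_{x_*}(u)=\frac{3(e^u-1)-eu}{2e-3}=1+\frac{9e}{10(2e-3)}\,(\zeta(u)-1).
\]
The last fraction exceeds $1$ because $e<30/11$. So $z>\zeta(u)$ for $u>1$, and (\ref{adm}) follows.

Thus $v<1$ along the curve $z=z_x(u)$, $u>u_0$. By Appendix \ref{app:gauss}, the map $(u,z)\mapsto(c,x)$ is a local diffeomorphism there. Hence $c$ is strictly monotone along the curve. It tends to infinity, since $c\ge d(1-g)/2\ge ux/2$. At $u_0$ it equals $c_0=u_0e^{u_0}/2\le e/2$, and $x=x_c(c_0)$ by (\ref{xc}). If $x<x_c(c)$, then $c>c_0$, so (\ref{param}) has exactly one solution with $z>1$.

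Finally, fix $c\le e/2$ and let $x\uparrow x_c(c)$. The solutions remain in a compact set, because $u_0<u\le2c/x$. Any limit point lies on the curve for $x=x_c(c)$. On that curve the value $c$ is taken only at the starting point. Hence $z\to1$ and $u\to W(2c)$.

\section{The Gaussian sum}\label{app:gauss}

Here we use only $z>1$ and $v<1$. Put $q(y)=e^y-1-y$, and write $(N_g,N_b,N_r)=(\gamma,\sigma,\varrho)N$ with $\sigma=1-\gamma-\varrho$. Stirling's formula applied to (\ref{Z}) gives, uniformly near $(g,b,r)$,
\begin{equation}\label{stirling}
Z\,z^{N_g+N_r/2}\sim\frac{e^{NT(\gamma,\varrho)+T_1(\gamma,\varrho)}}{2\pi N\sqrt{\gamma\sigma\varrho/2}},
\end{equation}
where
\begin{multline*}
T=-\gamma\log\gamma-\sigma\log\sigma-\frac\varrho2\log\frac{e\varrho}d+\sigma\log q(d\gamma)\\
+\frac d2\big((1-\gamma)^2-1\big)+\Big(\gamma+\frac\varrho2\Big)\log z .
\end{multline*}
The function $T_1$ is continuous. It comes from the square bracket and the last factor of (\ref{Z}), and
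\[
T_1(g,r)=-\frac{due^u}{2D}+\Big(\frac{du}2-\frac{u^2}4+\frac u2-\frac v2\Big)=\frac{u^2}4+\frac u2-v .
\]

Using $b=q(u)/D$, one checks that $\nabla T(g,r)=0$ and $T(g,r)=\varphi$. Put $a=1+u(e^u-1)/z$ and $q=q(u)$. Minus the Hessian of $T$ at $(g,r)$ is
\[
D\begin{pmatrix}a^2/q+(1-u)/z-u^2e^u/z^2&a/q\\ a/q&1/q+1/(2u)\end{pmatrix}.
\]
Its determinant is
\[
\frac{D^2(1-v)(D+ue^u)}{2uqz}>0 .
\]
So $(g,r)$ is a nondegenerate local maximum. For a small box, this proves (\ref{dom}). Summing (\ref{stirling}) over the box, with $N_r$ of one fixed parity, gives $(1+o(1))A_0e^{N\varphi}$.

Let $\tilde T=T+d/2$, viewed also as a function of $\xi=(\log z,\log d)$. Then $N_g+N_r/2=N\partial_{\xi_1}\tilde T$. Under $Q$, the number of edges has mean $N\partial_{\xi_2}\tilde T+O(1)$ and variance $N\partial^2_{\xi_2}\tilde T+O(1)$. It satisfies a local limit theorem, being the sum of an asymptotically normal variable and an independent binomial variable.

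Combine this with the Gaussian profile (\ref{stirling}). The pair $(N_g+N_r/2,|E|)$ then has a Gaussian local limit with covariance $N$ times
\[
\tilde T_{\xi\xi}+\tilde T_{\xi y}(-\tilde T_{yy})^{-1}\tilde T_{y\xi},\qquad y=(\gamma,\varrho).
\]
This matrix is positive definite, because $N_g+N_r/2$ has variance of order $N$, and so does $|E|$ given the class sizes. It is also the Hessian in $\xi$ of the critical value $\varphi+d/2$ of $\tilde T$.

To compute it, note that $\varphi+d/2$ is the value at the stationary point $w=u$ of
\[
R(w,\xi)=\log\big(1+(z-1)e^{-w}\big)+\frac{\theta w^2}{2d}+\frac d2 .
\]
At that point $R_\xi=(1-x,c)$, so the Gaussian is centred at $(K,M)$ up to $O(1)$. Moreover,
\[
R_{\xi\xi}=\begin{pmatrix}g(1-g)-r/2&-r/2\\-r/2&d-c\end{pmatrix},\quad
R_{w\xi}=-\theta g\,(1-g,\,1),\quad R_{ww}=\frac{\theta^2g^2}\omega .
\]
The Hessian is therefore $R_{\xi\xi}-R_{\xi w}R_{w\xi}/R_{ww}=\Sigma$. For a fixed parity of $N_r$, the pair $(N_g+N_r/2,|E|)$ lives on a lattice of unit spacing. This proves (\ref{gauss}).

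Lastly, $\Sigma$ is the Jacobian matrix of $\xi\mapsto(1-x,c)$, and $d=uD/z$ has positive derivative in $u$. Hence $(u,z)\mapsto(c,x)$ is a local diffeomorphism.

\begin{thebibliography}{99}
\bibitem{HW} A. K. Hartmann and M. Weigt, Statistical mechanics perspective on the phase transition in vertex covering of finite-connectivity random graphs, Theoret. Comput. Sci. 265 (2001); arXiv:cond-mat/0006316.
\bibitem{MZ} A. Montanari and R. Zecchina, Optimizing searches via rare events, Phys. Rev. Lett. 88 (2002).
\bibitem{Ri} O. Rivoire, The cavity method for large deviations, J. Stat. Mech. (2005); arXiv:cond-mat/0506164.
\bibitem{Tu} W. T. Tutte, The 1-factors of oriented graphs, Proc. Amer. Math. Soc. 4 (1953).
\bibitem{NT} G. L. Nemhauser and L. E. Trotter, Vertex packings: structural properties and algorithms, Math. Programming 8 (1975).
\bibitem{BGT} M. Bayati, D. Gamarnik and P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, Ann. Probab. 41 (2013).
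\bibitem{KS} R. M. Karp and M. Sipser, Maximum matchings in sparse random graphs, FOCS 1981.
\bibitem{BG} M. Bauer and O. Golinelli, Core percolation in random graphs: a critical phenomena analysis, Eur. Phys. J. B 24 (2001); arXiv:cond-mat/0102011.
\bibitem{AFP} J. Aronson, A. Frieze and B. Pittel, Maximum matchings in sparse random graphs: Karp--Sipser revisited, Random Structures Algorithms 12 (1998).
\bibitem{Ga} P. G. Gazmuri, Independent sets in random sparse graphs, Networks 14 (1984).
\bibitem{CE} A. Coja-Oghlan and C. Efthymiou, On independent sets in random graphs, arXiv:1007.1378.
\bibitem{Ko} B. Kolesnik, Large deviations of the greedy independent set algorithm on sparse random graphs, arXiv:2011.04613.
\bibitem{CB} S. Coulomb and M. Bauer, On vertex covers, matchings and random trees, arXiv:math/0407456.
\bibitem{DSS} J. Ding, A. Sly and N. Sun, Maximum independent sets on random regular graphs, Acta Math. 217 (2016).
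\bibitem{CH} E. Cs\'oka and V. Harangi, The independence ratio of random regular graphs and the limits of factors of iid, arXiv:2612.51040.
\bibitem{FL} S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems, J. Stat. Phys. 111 (2003).
\bibitem{LO} M. Lelarge and M. Oulamara, Replica bounds by combinatorial interpolation for diluted spin systems, J. Stat. Phys. 173 (2018).
\bibitem{ER} P. Erd\H os and A. R\'enyi, On the evolution of random graphs, Publ. Math. Inst. Hungar. Acad. Sci. 5 (1960).
\bibitem{CR} V. Chv\'atal and B. Reed, Mick gets some (the odds are on his side), FOCS 1992.
\bibitem{Go} A. Goerdt, A threshold for unsatisfiability, J. Comput. System Sci. 53 (1996).
\bibitem{Lu} M. Luby, LT codes, FOCS 2002.
\bibitem{BLS} C. Bordenave, M. Lelarge and J. Salez, Matchings on infinite graphs, Probab. Theory Related Fields 157 (2013).
\end{thebibliography}

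\end{document}
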